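# THE DIRICHLET POSTERIOR FROM A MULTIPLICATIVE IDENTITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $P$ be a Dirichlet process with parameter $\alpha$ on an arbitrary measurable space $(\mathscr X,\mathscr A)$, and let $X_1,\dots,X_n$ be a sample from $P$. The main theorem of Ferguson [4] says that, given the sample, $P$ is a Dirichlet process with parameter $\alpha+\sum_1^n\delta_{X_i}$. The proofs that stay closest to the definitions have two separate parts.

(I) The theorem is established for a finite sample space, by means of the Dirichlet density.

(II) It is carried over to a general space, by computing the posterior on a partition fine enough to describe the conditioning event and then merging cells.

This note gives a proof that needs neither part. Put $a=\alpha(\mathscr X)$, and write $P(u)$ for the integral of a simple function $u$. A classical formula states that for positive $u$,

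$$L(u)=\mathscr E\,P(u)^{-a}=\exp\Big(-\int\log u\,d\alpha\Big),$$

and this formula characterizes the Dirichlet process. It shows that $L$ is multiplicative, so that

$$L(u+g)=L(u)\,L(1+g/u).$$

Differentiating $n$ times in $g$ at zero raises the exponent $a$ to $a+n$ on the left. On the right it produces one factor $1/u(X_i)=\exp(-\int\log u\,d\delta_{X_i})$ for each observation. The result is the same classical formula, conditionally on the sample, with $\alpha+\sum_1^n\delta_{X_i}$ in place of $\alpha$. This is the theorem.

In Section 2, the formula and its converse are proved from the definition of the Dirichlet distribution. Section 3 contains the proof of the theorem, for every $n$ and with no restriction on the space or on the atoms and null sets of $\alpha$. Section 4, on which the proof does not depend, treats the posterior as a law for the whole process and the case of a merely finitely additive parameter.

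Ferguson quotes (I) as known. For (II) he finds the distribution of one observation, then its joint distribution with $P$ on a partition whose cells are split in two, and finishes by induction on $n$. The books [5] and [6] combine (I) with successively finer partitions and a passage to the limit. The simplest proof known to us is a trimmed form of these: pass to a common refinement, multiply the Dirichlet density by a monomial, merge cells, and extend from rectangles. Other proofs first construct a representation of $P$. Blackwell and MacQueen [1] use an urn scheme and Sethuraman [14] uses stick-breaking. Last [11], following Dello Schiavo and Lytvynov [3], treats one observation by means of a Poisson process and the Mecke equation.

The ingredients used below are not new. The finite-dimensional formula goes back to von Neumann and Watson (see Pitman [13], Section 5.4). For processes it is the identity of Cifarelli and Regazzini [2], and its proof by gamma variables is found in Tsilevich, Vershik and Yor [15]. Obtaining posteriors from Laplace functionals is a familiar device for gamma and related processes [9], [12]. James [8] argues in the direction opposite to ours, from the posterior to the identity. The closest work is that of Hitczenko and Letac [7], whose Theorem 2.1 contains our Lemma 1. They differentiate the transform in the direction of the constant function to prove a distributional equation, which amounts to the posterior theorem averaged over the sample. The step we have not seen elsewhere is to factor $L(u+g)$ before differentiating in arbitrary directions. This keeps track of the sample and leaves nothing to evaluate.

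The sense in which the proof is simpler is as follows. It uses no Dirichlet density, and hence no Jacobian and no separate treatment of cells of measure zero. It uses neither the finite case of the theorem nor the rule for merging cells; both come out as consequences. There is no induction, limiting argument or representation of $P$, and the distribution of the sample is never computed. In exchange, we differentiate once in each of $n$ variables under an expectation and use the uniqueness of Laplace transforms. A reader who is content to quote (I) and the merging rule will find the partition proof short as well. Our comparison is between proofs that start from the definitions.

**2. The Dirichlet distribution.** We use two standard uniqueness theorems (see, for example, [10]).

(U1) A probability distribution on $[0,\infty)^k$ is determined by the values of its Laplace transform on $[0,\infty)^k$.

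(U2) If two finite measures agree on a class of sets that contains the whole space and is closed under finite intersections, they agree on the σ-field it generates.

For $c>0$, let $\mathscr G(c)$ be the distribution with density $z^{c-1}e^{-z}/\Gamma(c)$ on $(0,\infty)$, and let $\mathscr G(0)$ be the unit mass at zero. If $Z$ has distribution $\mathscr G(c)$, then for $s>-1$ and Borel $\varphi\ge0$,

$$\mathscr E\,e^{-sZ}\varphi(Z)=(1+s)^{-c}\,\mathscr E\,\varphi\big(Z/(1+s)\big).\tag{1}$$

This is a change of scale if $c>0$, and is trivial if $c=0$. In particular, $\mathscr Ee^{-sZ}=(1+s)^{-c}$.

Let $a_1,\dots,a_k$ be nonnegative with sum $a>0$. Let $Z=(Z_1,\dots,Z_k)$ have independent coordinates with distributions $\mathscr G(a_j)$, and put $S=\sum Z_j$. As in [4], the *Dirichlet distribution* $\mathscr D(a_1,\dots,a_k)$ is the distribution of $V=Z/S$. It is carried by the simplex $\Delta=\{y: y_j\ge0,\ \sum y_j=1\}$.

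A common rescaling of the $Z_j$ does not change $V$. Applying (1) to each coordinate therefore gives

$$\mathscr E\,[e^{-sS};\,V\in H]=(1+s)^{-a}\,\mathscr P\{V\in H\}$$

for $s\ge0$ and Borel $H$. By (U1), *$S$ has distribution $\mathscr G(a)$ and is independent of $V$.*

LEMMA 1. *A random point $Y$ of $\Delta$ has distribution $\mathscr D(a_1,\dots,a_k)$ if and only if*

$$\mathscr E\,(w\cdot Y)^{-a}=\prod_{j=1}^k w_j^{-a_j}\qquad\text{for all } w\in(0,\infty)^k.\tag{2}$$

PROOF. Take $Y$ independent of $Z$, and put $s_j=w_j-1$, so that $1+s\cdot Y=w\cdot Y$. The left side of (2) is $\mathscr Ee^{-s\cdot SY}$, as one sees by conditioning on $Y$. The right side is $\mathscr Ee^{-s\cdot Z}$. By (U1), (2) holds if and only if $SY$ is distributed as $Z=SV$.

If $Y$ is distributed as $V$, this is so because $S$ is independent of each. Conversely, if $SY$ is distributed as $SV$, dividing each vector by the sum of its coordinates shows that $Y$ is distributed as $V$. ∎

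**3. The Dirichlet process.** Let $(\mathscr X,\mathscr A)$ be any measurable space. Let $\alpha$ be a nonnegative, finitely additive set function on $\mathscr A$ with $0<a=\alpha(\mathscr X)<\infty$. Partitions are always finite and measurable. The two definitions are those of [4].

DEFINITION 1. A family $P=(P(A))_{A\in\mathscr A}$ of $[0,1]$-valued random variables is a *Dirichlet process with parameter* $\alpha$ if $(P(B_1),\dots,P(B_k))$ has distribution $\mathscr D(\alpha(B_1),\dots,\alpha(B_k))$ whenever $B_1,\dots,B_k$ partition $\mathscr X$.

DEFINITION 2. Random elements $X_1,\dots,X_n$ of $\mathscr X$ form a *sample from* $P$ if, for all $C_1,\dots,C_n\in\mathscr A$, the conditional probability of $\{X_1\in C_1,\dots,X_n\in C_n\}$, given $P(C_1),\dots,P(C_n)$ and any finite number of other values of $P$, is a.s. $\prod_1^nP(C_i)$.

Write $X=(X_1,\dots,X_n)$ and $C=C_1\times\dots\times C_n$. If $Y$ is a vector of values of $P$ and $h$ is a bounded Borel function, Definition 2 gives

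$$\mathscr E\,[h(Y);\,X\in C]=\mathscr E\Big[h(Y)\prod_{i=1}^nP(C_i)\Big].\tag{1}$$

If $A$ and $A'$ are disjoint and $R$ is the complement of their union, then $P(A)+P(A')$ and $P(A\cup A')$ both equal $1-P(R)$ a.s. Hence, up to null sets, the integral $P(u)$ of a simple function is well defined and linear in $u$. For simple $u>0$, put $L(u)=\mathscr E\,P(u)^{-a}$. Lemma 1, applied to the level sets of $u$, gives $L(u)=\exp(-\int\log u\,d\alpha)$. Therefore

$$L(uv)=L(u)\,L(v)\qquad\text{for simple } u,v>0.\tag{2}$$

THEOREM 1. *Suppose that $X_1,\dots,X_n$ is a sample from a Dirichlet process $P$ with parameter $\alpha$, and put $\alpha_x=\alpha+\sum_1^n\delta_{x_i}$ for $x\in\mathscr X^n$. Given $X$, the process $P$ is Dirichlet with parameter $\alpha_X$. That is, for every partition $B_1,\dots,B_k$, the conditional distribution of $Y=(P(B_1),\dots,P(B_k))$ given $X=x$ is*

$$D_x=\mathscr D\big(\alpha_x(B_1),\dots,\alpha_x(B_k)\big).$$

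PROOF. Let $C=C_1\times\dots\times C_n$ be a measurable rectangle in which each side $C_i$ lies within a single cell $B_{j(i)}$. For all $x\in C$, the number $\alpha_x(B_j)$ equals $b_j=\alpha(B_j)+\#\{i:j(i)=j\}$.

Fix $w\in(0,\infty)^k$, and let $u$ equal $w_j$ on $B_j$. For $t_1,\dots,t_n$ near zero,

$$u+\sum_it_iI_{C_i}=u\,\Big(1+\sum_i\frac{t_i}{w_{j(i)}}I_{C_i}\Big),$$

and both factors are positive. By (2),

$$\mathscr E\Big(w\cdot Y+\sum_it_iP(C_i)\Big)^{-a}=L(u)\;\mathscr E\Big(1+\sum_i\frac{t_i}{w_{j(i)}}P(C_i)\Big)^{-a}.$$

Apply $\partial^n/\partial t_1\cdots\partial t_n$ at $t=0$. This may be done under the expectations, since $0\le P(C_i)\le1$ and the quantities in parentheses are bounded away from zero. The factor $(-1)^na(a+1)\cdots(a+n-1)$ appears on both sides and cancels. Since $L(u)\prod_iw_{j(i)}^{-1}=\prod_jw_j^{-b_j}$, what remains is

$$\mathscr E\Big[(w\cdot Y)^{-(a+n)}\prod_iP(C_i)\Big]=\prod_jw_j^{-b_j}\;\mathscr E\prod_iP(C_i).\tag{3}$$

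If $\mathscr P\{X\in C\}>0$, then by (1) this reads

$$\mathscr E\big[(w\cdot Y)^{-(a+n)}\,\big|\,X\in C\big]=\prod_jw_j^{-b_j}.$$

As $\sum b_j=a+n$, Lemma 1 shows that $Y$ has distribution $\mathscr D(b_1,\dots,b_k)$ given the event $\{X\in C\}$. Thus, for Borel $H$,

$$\mathscr P\{Y\in H,\ X\in C\}=\mathscr E\,[D_X(H);\,X\in C],\tag{4}$$

and (4) is trivial if $\mathscr P\{X\in C\}=0$.

The function $x\mapsto D_x(H)$ is simple and measurable, so both sides of (4) are finite measures in $C$. Every measurable rectangle is a finite disjoint union of rectangles of the kind considered. By (U2), (4) holds for all $C\in\mathscr A^n$, which is the assertion. ∎

**4. Complements.** We record three points about the scope of the theorem.

(a) *The finite-dimensional rules.* In Lemma 1, take $w$ constant on each of several blocks of indices. The lemma then shows that the block sums of a Dirichlet vector are Dirichlet, with the block sums of the $a_j$ as parameters. This is the merging rule. It follows that a Dirichlet vector defines a Dirichlet process on $\{1,\dots,k\}$, and Theorem 1 for this space is the conjugacy of the Dirichlet and multinomial distributions. These are properties i° and iii° of [4], on which the original proof rests.

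(b) *The posterior law of the whole process.* Each finite subfield of $\mathscr A$ is generated by a partition. By (a), the distributions that Definition 1 assigns to these subfields are consistent. Kolmogorov's extension theorem therefore gives, for each $x$, a law $\mathscr D(\alpha_x)$ on $[0,1]^{\mathscr A}$ with its product σ-field.

Consider the sets $F$ for which $x\mapsto\mathscr D(\alpha_x)(F)$ is measurable and

$$\mathscr P\{P\in F,\ X\in C\}=\mathscr E\,[\mathscr D(\alpha_X)(F);\,X\in C]\qquad\text{for all } C\in\mathscr A^n.$$

They form a monotone class. They include each cylinder set, by Theorem 1 applied to the partition generated by the sets on which the cylinder depends. They therefore include the whole product σ-field. Hence $x\mapsto\mathscr D(\alpha_x)$ is a regular conditional distribution of $P$ given $X$, with no topological assumption on $\mathscr X$.

(c) *Finitely additive parameters.* The independence of $S$ and $V$ in Section 2 gives $\mathscr EV_j=a_j/a$. An observation from $P$ thus has distribution $\alpha/a$, so a sample with $n\ge1$ can exist on a countably additive probability space only if $\alpha$ is countably additive.

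Definition 1 allows $\alpha$ to be merely finitely additive. In that case the joint distribution of sample and process has to be read as a set function, defined on rectangles by the right side of (1) of Section 3. The proof covers this reading too, because (3) of Section 3 involves only $P$ and was obtained without countable additivity of $\alpha$. Applying Lemma 1 to the distribution of $Y$ weighted by $\prod P(C_i)$ gives

$$\mathscr E\Big[I_H(Y)\prod_iP(C_i)\Big]=\mathscr D(b_1,\dots,b_k)(H)\;\mathscr E\prod_iP(C_i)$$

whenever each $C_i$ lies within one cell; if the weight has expectation zero, both sides vanish. By addition, (4) of Section 3 holds in this sense on all finite unions of rectangles.
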